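\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oM}{\overline{M}}

\title{\LARGE\bf A short proof of stabilization of a reaction-diffusion PDE with input delay under state or input quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudohode and Bekiaris-Liberis stabilize an unstable reaction-diffusion PDE with constant input delay by a switched predictor feedback acting on quantized data. This note gives a short proof of their theorem, for their controller, their Lipschitz quantizers with a dead zone, and their bound on the ratio of quantization error to range. The error is handled as a bounded disturbance, and one explicit estimate replaces the fading-memory and small-gain arguments. The printed statement needs two corrections. A gain defined by the maximum of an unbounded kernel must be defined by its integral. The decay estimate is false near the origin, and is replaced for initial states that switch the feedback on at time zero. With these corrections the origin is globally asymptotically stable in $L^2\times L^\infty$. The case of input quantization follows by rescaling.
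\end{abstract}

\section{Introduction}
Reaction-diffusion equations describe heat transfer, chemical reactions and the growth of populations. A digital controller for such a process acts with a delay and works with data of finite precision. When the plant is unstable, neither effect can be ignored. Arbitrarily long input delays can be compensated by backstepping \cite{krstic} or by a predictor for finitely many modes \cite{PT}. A fixed quantizer of finite range, however, saturates on large states and does not resolve small ones.

Brockett and Liberzon \cite{BL,liberzon} overcame this obstacle in finite dimensions by rescaling the quantizer on line. One zooms out until the state is captured and then zooms in at a rate that the closed loop can follow. This scheme has been carried over to hyperbolic PDEs \cite{BLhyp}, to infinite-dimensional discrete-time systems \cite{wakaiki}, and to ODEs with input delay \cite{KBode}. Koudohode and Bekiaris-Liberis \cite{KB} applied it to the delayed reaction-diffusion equation, and their theorem is the subject of this note. Their method is written out in full in \cite{KBode}. It turns the bound on the quantization error into a sector bound, valid while the state lies in an annulus. It then applies a fading-memory lemma to each subsystem, solves the resulting small-gain inequalities, and treats separately the solutions that leave the annulus. Paper \cite{KB} follows this route and refers for the details to a companion paper, which I have not seen.

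This note shows that none of these steps is needed. While the zoom is constant and the quantizer is not saturated, the error is bounded by a constant. Its effect on the target system can be read off from the explicit solution, and the constants of \cite{KB} leave exactly enough room to add this effect to the free response. Saturation is excluded by a first-exit argument for the scalar error signal. This signal is continuous between switches, whereas the norm of the state need not be. The argument also yields well-posedness, which \cite{KB} only sketches, and admits a wider range of design parameters.

The controller is that of \cite{KB}. Viewing quantization through input-to-state stability (ISS), the capture test, and the use of the dead zone for Lyapunov stability all go back to \cite{BL,liberzon}. An induction that keeps an infinite-dimensional state within range appears in \cite{wakaiki}, and the heat equation estimate used below is from \cite{KK}. What is offered here is the shorter argument, together with two necessary corrections to the statement in \cite{KB}: one to a gain constant (Remark~\ref{r:M3}) and one to the estimate for small initial states (Remarks~\ref{r:compare} and~\ref{r:sharp}). No lemma of \cite{KB} or \cite{KBode} is used.

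Section~\ref{s:problem} describes the plant, the quantizer and the controller. State quantization is treated in Section~\ref{s:state} and input quantization in Section~\ref{s:input}. Section~\ref{s:conclusion} concludes.

{\em Notation:} The norms of $L^2=L^2(0,1)$ and $L^\infty=L^\infty(0,1)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For $X=(u,v)$, put $\|X\|=\|u\|_2+\|v\|_\infty$. Throughout, $\phi_n(x)=\sqrt2\sin(n\pi x)$ and $\sigma_n=\lambda-n^2\pi^2$ for $n\ge1$, and $c=1+1/\sqrt3$.

\section{Problem Formulation and Control Law}\label{s:problem}
\subsection{Backstepping for the Delayed Reaction-Diffusion PDE}
For $\lambda>\pi^2$ and a delay $D>0$, the plant is
\begin{align}
&u_t=u_{xx}+\lambda u,\quad u(t,0)=0,\quad u(t,1)=v(t,0),\label{plant1}\\
&v_t=\tfrac1D v_x,\quad v(t,1)=U(t).\label{plant2}
\end{align}
Its state is $X=(u,v)$, with $X_0=(u_0,v_0)\in L^2\times L^\infty$. This includes the piecewise continuous $v_0$ considered in \cite{KB}. Inputs are measurable and locally bounded, and solutions are mild. That is, after extending $U$ to $[-D,0)$ by $U(Dx-D)=v_0(x)$, one has $v(t,x)=U(t-D+Dx)$, and the coefficients $u_n=\int_0^1u\phi_n\,dx$ are
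\begin{equation}\label{modes}
u_n(t)=e^{\sigma_nt}u_n(0)-\phi_n'(1)\!\int_0^t\! e^{\sigma_n(t-s)}v(s,0)\,ds.
\end{equation}
The last term is $O(1/n)$, locally uniformly in $t$, so $u$ is continuous with values in $L^2$.

The backstepping transformation of \cite{krstic} is
\begin{align*}
w(x)&=u(x)-\int_0^xk(x,y)u(y)\,dy,\\
z(x)&=v(x)-\!\int_0^1\!\gamma(x,y)u(y)\,dy-D\!\int_0^x\! g(x,y)v(y)\,dy.
\end{align*}
With $I_1$ the modified Bessel function and $k_n=\int_0^1k(1,y)\phi_n(y)\,dy$, its kernels are
\begin{align*}
k(x,y)&=-\lambda y\,\frac{I_1\big(\sqrt{\lambda(x^2-y^2)}\big)}{\sqrt{\lambda(x^2-y^2)}},\\
\gamma(x,y)&=\sum_{n\ge1}k_ne^{D\sigma_nx}\phi_n(y),\\
g(x,y)&=-\sum_{n\ge1}k_n\phi_n'(1)e^{D\sigma_n(x-y)}.
\end{align*}
The nominal predictor feedback is the linear functional
\[
KX=\int_0^1\gamma(1,y)u(y)\,dy+D\int_0^1g(1,y)v(y)\,dy .
\]
It satisfies $|KX|\le M_3\|X\|$, where
\begin{equation}\label{M3}
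M_3=\|\gamma(1,\cdot)\|_2+D\int_0^1|g(1,y)|\,dy .
\end{equation}

\begin{remark}\label{r:M3}
Integration by parts gives $k_n\phi_n'(1)\to-2k(1,1)=\lambda$. Hence $g$ is an integrable function of $x-y$, and \eqref{M3} is finite. The same limit shows that $g(1,y)\to-\infty$ as $y\uparrow1$. In \cite{KB} the integral in \eqref{M3} is replaced by $\max_y|g(1,y)|$, so the constant printed there is infinite and the hypothesis of the theorem cannot be met. Everything below holds for \eqref{M3} and for any larger finite value of $M_3$.
\end{remark}

Two standard properties of the transformation are used; see \cite{krstic} and the summary in \cite[Sec.~II-A]{KB}. First, it is bounded and has a bounded inverse. Fix any $M_1\ge M_2>0$ such that
\begin{equation}\label{equiv}
M_2\|X\|\le V\le M_1\|X\|,\qquad V:=\|w\|_2+\|z\|_\infty .
\end{equation}
Second, it maps \eqref{plant1}, \eqref{plant2} to the target system
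\begin{align}
&w_t=w_{xx},\quad w(t,0)=0,\quad w(t,1)=z(t,0),\label{target1}\\
&z_t=\tfrac1Dz_x,\quad z(t,1)=d(t):=U(t)-KX(t).\label{target2}
\end{align}

Both properties hold in the present function spaces. Boundedness follows from $\sup_x\|\gamma(x,\cdot)\|_2<\infty$ and the integrability of $g$, and the inverse is given by formulas of the same type. For the second property, put $\zeta(t)=v(t,0)-\int_0^1k(1,y)u(t,y)\,dy$. The heat equation for $w$, with boundary value $\zeta$, passes from smooth to mild solutions by dominated convergence in \eqref{modes}. Inserting \eqref{modes}, started at time $t$, into $\zeta(t+Dx)$ gives $z(t,x)=\zeta(t+Dx)$, which is \eqref{target2}.

\subsection{Assumptions on the Quantizer}\label{s:quantizer}
Let $q(u,v)=(q_1(u),q_2\circ v)$, where $q_1:L^2\to L^2$ is Lipschitz on bounded sets and $q_2:\R\to\R$ is locally Lipschitz. For a zoom $\mu>0$, set $q_\mu(X)=\mu q(X/\mu)$, and define $q_{2\mu}$ likewise. The assumptions of \cite{KB}, written in scaled form, are that for some $0<\Delta<M$ and $0<\hat M<M$,
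\begin{itemize}
\item[P1:] $\|X\|\le M\mu$ implies $\|q_\mu(X)-X\|\le\Delta\mu$;
\item[P2:] $\|X\|>M\mu$ implies $\|q_\mu(X)\|>(M-\Delta)\mu$;
\item[P3:] $\|X\|\le\hat M\mu$ implies $q_\mu(X)=0$.
\end{itemize}

\subsection{Switched Predictor Feedback From Quantized Measurements}
Choose $\tau,\mu_0>0$ arbitrarily, and choose $\delta,\lambda_1,M_0$ with
\begin{equation}\label{params}
0<\delta\le\pi^2,\qquad 1+\lambda_1>c,\qquad M_0\ge ce^{\delta D}.
\end{equation}
As in \cite{KB}, define
\begin{align*}
\oM&=\frac{M_2}{M_1(1+M_0)},&
\Omega&=\frac{(1+\lambda_1)(1+M_0)^2M_3\Delta}{M_2M},\\
T&=\frac1\delta\ln\frac{1+M_0}{\Omega},&
\oM_1&=\max\{\sqrt2,\,G+1\},
\end{align*}
where $G=4\big(\sum_nn^2\pi^2/\sigma_n^2\big)^{1/2}$. If $\sigma_{\bar n}=0$ for some $\bar n$, that term is omitted and $2\sqrt2\pi\bar n$ is added to $G$. Put $\alpha=-(\ln\Omega)/T$.

\begin{remark}
Every parameter choice allowed in \cite{KB} satisfies \eqref{params}. There, $\delta<\min\{\pi^2,\nu\}$ for an auxiliary $\nu>0$, and the small-gain condition reads $1+\lambda_1>ce^D$. The constant $M_0$ is a sum of two terms, bounded below by $e^{D(\nu+1)}/\sqrt3$ and by $e^{D(\nu+1)}$, respectively.
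\end{remark}

The control law is
\begin{equation}\label{law}
U(t)=\begin{cases}0,&0\le t<t_0,\\ Kq_{\mu(t)}(X(t)),&t\ge t_0,\end{cases}
\end{equation}
where $t_0$ is the first time at which the test
\begin{equation}\label{test}
\|q_{\mu(t)}(X(t))\|\le(M\oM-\Delta)\mu(t)
\end{equation}
succeeds, and $t_0=\infty$ if it never does. Up to time $t_0$, the zoom may be any right-continuous, piecewise constant signal, with $\mu(0)>0$ independent of $X_0$, such that
\begin{equation}\label{zoomout}
\begin{aligned}
\mu(t)&\ge\oM_1\mu_0e^{2\sigma_1t}&&\text{for }0\le t<t_0,\\
\mu(t_0)&\le e^{2\sigma_1\tau}\mu(t_0^-)&&\text{if }0<t_0<\infty .
\end{aligned}
\end{equation}
In \cite{KB} it is the staircase equal to $\oM_1\mu_0e^{2\sigma_1(j+1)\tau}$ on $[(j-1)\tau,j\tau)$, $j\ge1$, with the last completed step prolonged to $t_0$. This satisfies \eqref{zoomout}, with or without the prolongation. For a signal prescribed in advance, both sides of \eqref{test} are right-continuous in open loop, so ``first time'' is meaningful. After $t_0$,
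\begin{equation}\label{zoomin}
\mu(t)=\Omega^i\mu(t_0)\quad\text{on }[t_0+iT,\,t_0+(i+1)T)
\end{equation}
for $i=0,1,\dots$. When $\Omega<1$, this gives, for $t\ge t_0$,
\begin{equation}\label{envelope}
\mu(t_0)e^{-\alpha(t-t_0)}\le\mu(t)\le\Omega^{-1}\mu(t_0)e^{-\alpha(t-t_0)}.
\end{equation}

\section{Stability of the Switched Predictor Feedback Under State Quantization}\label{s:state}
\begin{theorem}\label{t:state}
Let the plant \eqref{plant1}, \eqref{plant2} be controlled by \eqref{law}--\eqref{zoomin}, with a quantizer as in Section~\ref{s:quantizer} and parameters satisfying \eqref{params}. Assume
\begin{equation}\label{cond}
\frac\Delta M<\frac{M_2}{(1+M_0)\max\{M_3(1+\lambda_1)(1+M_0),\,2M_1\}},
\end{equation}
that is, $\Omega<1$ and $M\oM>2\Delta$. Set
\[
r=\mu_0(M\oM-2\Delta),\quad p=2+\frac{\alpha}{\sigma_1},\quad
\Gamma=\frac{M\oM_1\mu_0e^{2\sigma_1\tau}}{\Omega\,r^p}.
\]
Then, for every $X_0\in L^2\times L^\infty$, the time $t_0$ is finite, there is a unique solution on $[0,\infty)$, and for all $t\ge0$,
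\begin{align}
\|X(t)\|&\le\Gamma\|X_0\|^p\,e^{-\alpha t}&&\text{if }t_0>0,\label{est1}\\
\|X(t)\|&\le\Omega^{-1}M\mu(0)\,e^{-\alpha t}&&\text{if }t_0=0.\label{est2}
\end{align}
The origin is globally asymptotically stable.
\end{theorem}

\begin{remark}\label{r:compare}
The estimate in \cite{KB} is \eqref{est1}, asserted for all $X_0$, with $\Gamma$ replaced by
\[
\Gamma_0=\frac{\oM_1}{M_2}\max\Big\{\frac{M_2M}{\Omega}e^{2\sigma_1\tau}\mu_0,M_1\Big\}\frac{\max\{1/r,1\}}{r^{p-1}} .
\]
Taking the first entry of each maximum shows that $\Gamma_0\ge\Gamma$. Theorem~\ref{t:state} therefore gives that estimate whenever $t_0>0$, and also whenever $\Gamma_0\|X_0\|^p\ge M\mu(0)/\Omega$. For the staircase above this covers all $\|X_0\|\ge re^{\sigma_1\tau}$. If the staircase starts one step lower, as in \cite{KBode}, it covers all $\|X_0\|\ge r$, the whole range in which the bound on $t_0$ in \cite[Lemma~1]{KB} is nonnegative.

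Near the origin the printed estimate is false. At $t=0$ it reads $\|X_0\|\le\Gamma_0\|X_0\|^p$ with $p>2$, which fails for every small $X_0\ne0$. Remark~\ref{r:sharp} shows that \eqref{est2} is the right substitute.
\end{remark}

Local well-posedness is elementary. Suppose that the input is known before a time $s\ge t_0$, and that $\mu$ is constant from $s$ on. For $t\le s+D$, the delay makes $u(t)$ independent of the input after $s$. Thus \eqref{law} is a scalar Volterra equation
\[
U(t)=f(t)+\int_s^tg\big(1,1-\tfrac{t-\xi}{D}\big)\,q_{2\mu}(U(\xi))\,d\xi
\]
with $f$ known. The function $f$ is continuous, because $u$ is continuous in $L^2$ and the convolution of an integrable function with a bounded one is continuous. Since the kernel is integrable and $q_2$ is locally Lipschitz, the contraction principle gives a unique local solution, which continues as long as it stays bounded. The same two continuity facts apply to $U$ and to $KX$. Hence $d$ is continuous on each interval in \eqref{zoomin}, for as long as the solution exists.

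Three lemmas prepare the proof. They concern the open-loop phase, the target system, and one step of zooming in.

\begin{lemma}\label{l:out}
If $U=0$ on $[0,t)$, then
\begin{equation}\label{open}
\|X(t)\|\le\oM_1e^{\sigma_1t}\|X_0\|.
\end{equation}
Under \eqref{cond}, $t_0$ is finite and $\|X(t_0)\|\le M\oM\mu(t_0)$. If $t_0>0$, then, with $R=\|X_0\|/r$,
\begin{equation}\label{capture}
e^{\sigma_1t_0}\le R,\qquad\mu(t_0)\le\oM_1\mu_0e^{2\sigma_1\tau}R^2 .
\end{equation}
\end{lemma}
\begin{proof}
With zero input, $\|v(t)\|_\infty\le\|v_0\|_\infty$. The integral $\int_0^te^{\sigma_ns}ds$ is at most $e^{\sigma_1t}/|\sigma_n|$ if $\sigma_n\ne0$. If $\sigma_n=0$, then $\sigma_1\ge3\pi^2$ and the integral is $t\le e^{\sigma_1t}$. As $|\phi_n'(1)|=\sqrt2n\pi$, formula \eqref{modes} and Parseval's identity give $\|u(t)\|_2\le e^{\sigma_1t}(\|u_0\|_2+G\|v_0\|_\infty)$. This proves \eqref{open}.

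For $t<t_0$ the test fails, so P1 forces $\|X(t)\|>(M\oM-2\Delta)\mu(t)$. Together with \eqref{zoomout} and \eqref{open}, this yields
\[
\oM_1\mu_0e^{2\sigma_1t}\le\mu(t)<\oM_1\mu_0Re^{\sigma_1t}.
\]
Hence $e^{\sigma_1t}<R$ and $\mu(t)<\oM_1\mu_0R^2$. So $t_0$ is finite, and letting $t\uparrow t_0$ gives \eqref{capture}.

At $t_0$ the test succeeds. Since $\oM<1$, P2 gives $\|X(t_0)\|\le M\mu(t_0)$, and then P1 gives $\|X(t_0)\|\le M\oM\mu(t_0)$.
\end{proof}

\begin{lemma}\label{l:iss}
If $|d|\le b$ on $[s,t)$, then the solution of \eqref{target1}, \eqref{target2} satisfies
\begin{equation}\label{iss}
V(t)\le M_0e^{-\delta(t-s)}V(s)+cb .
\end{equation}
\end{lemma}
\begin{proof}
Take $s=0$. Formula \eqref{modes} with $\lambda=0$ applies to $w$. Since $\sum_n2/(n\pi)^2=1/3$, it gives
\[
\|w(t)\|_2\le e^{-\pi^2t}\|w(0)\|_2+\tfrac1{\sqrt3}\operatorname*{ess\,sup}_{0<\xi<t}|z(\xi,0)| .
\]
By linearity, it suffices to treat two cases. If $V(0)=0$, then $|z|\le b$, so $V(t)\le cb$. If $d=0$, then $V\le cV(0)$ on $[0,D]$. After time $D$, the state $z$ vanishes and $\|w\|_2$ decays at rate $\pi^2\ge\delta$. So in this case $V(t)\le ce^{-\delta(t-D)}V(0)\le M_0e^{-\delta t}V(0)$ for all $t\ge0$.
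\end{proof}

\begin{lemma}\label{l:in}
Assume $\Omega<1$. Let $[s,s+T)$ be one of the intervals in \eqref{zoomin}, let $\mu$ be the zoom on it, and suppose that
\[
V(s)\le a:=\frac{M_2M\mu}{1+M_0}.
\]
Then the solution exists on $[s,s+T]$, satisfies $\|X\|\le M\mu$ there, and $V(s+T)\le\Omega a$.
\end{lemma}
\begin{proof}
Put $b=\Omega a/(c(1+M_0))$. Whenever $\|X\|\le M\mu$, property P1 and the definition of $\Omega$ give
\begin{equation}\label{error}
|d|\le M_3\Delta\mu=\frac{\Omega a}{(1+\lambda_1)(1+M_0)}<b .
\end{equation}
Conversely, if $|d|\le b$ on $[s,t)$, then Lemma~\ref{l:iss} gives
\begin{equation}\label{step}
V(t)\le M_0e^{-\delta(t-s)}a+\frac{\Omega a}{1+M_0}\le(1+M_0)a ,
\end{equation}
and so $\|X(t)\|\le M\mu$ by \eqref{equiv}.

Thus there is no first time in $[s,s+T)$ at which $|d|\ge b$. Since $d$ is continuous, $|d|<b$ for as long as the solution exists. In particular $\|v\|_\infty\le M\mu$, so $U$ stays bounded and the solution reaches $s+T$. At that time $e^{-\delta T}=\Omega/(1+M_0)$, and \eqref{step} becomes
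\[
V(s+T)\le\frac{M_0\Omega a}{1+M_0}+\frac{\Omega a}{1+M_0}=\Omega a .
\]
\end{proof}

{\em Proof of Theorem~\ref{t:state}:}
By Lemma~\ref{l:out} and \eqref{equiv},
\[
V(t_0)\le M_1M\oM\mu(t_0)=\frac{M_2M\mu(t_0)}{1+M_0}.
\]
So Lemma~\ref{l:in} applies on the first interval in \eqref{zoomin}. Its conclusion on each interval is its hypothesis on the next. The solution is therefore global, and by \eqref{envelope},
\begin{equation}\label{after}
\|X(t)\|\le M\mu(t)\le\frac M\Omega\,\mu(t_0)e^{\alpha t_0}e^{-\alpha t},\quad t\ge t_0 .
\end{equation}
For $t_0=0$ this is \eqref{est2}.

For $t_0>0$, \eqref{capture} gives $\mu(t_0)e^{\alpha t_0}\le\oM_1\mu_0e^{2\sigma_1\tau}R^p$, so \eqref{after} proves \eqref{est1} for $t\ge t_0$. For $t<t_0$, \eqref{open}, \eqref{capture} and $r<M\mu_0$ give
\[
e^{\alpha t}\|X(t)\|\le\oM_1e^{(\sigma_1+\alpha)t_0}\,rR\le\oM_1rR^p\le\Gamma\|X_0\|^p .
\]

It remains to prove Lyapunov stability. Given $\theta>0$, let
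\[
\oM_1\|X_0\|\le\hat M\mu(0)e^{-(\sigma_1+\alpha)\theta}.
\]
Then $t_0=0$ by P3. By \eqref{open} and \eqref{envelope}, the open-loop solution satisfies $\|X(t)\|\le\hat M\mu(0)e^{-\alpha\theta}\le\hat M\mu(t)$ on $[0,\theta]$. By P3 and uniqueness, it coincides with the closed-loop solution there. Using \eqref{est2} for $t\ge\theta$ gives
\[
\sup_{t\ge0}\|X(t)\|\le\Omega^{-1}M\mu(0)e^{-\alpha\theta},
\]
which is arbitrarily small for large $\theta$.\hfill$\Box$

\begin{remark}\label{r:sharp}
Take $X_0=(\epsilon\phi_1,0)$, with any $\epsilon>0$ for which $t_0=0$. If $\|X(t)\|\le\hat M\mu(t)$ held for all $t$, then $U$ would vanish and $\|X(t)\|=\epsilon e^{\sigma_1t}$ would be unbounded, a contradiction. So \eqref{envelope} gives
\[
\sup_{t\ge0}e^{\alpha t}\|X(t)\|\ge\hat M\mu(0),
\]
however small $\epsilon$ is. Hence no estimate $\|X(t)\|\le\kappa(\|X_0\|)e^{-\alpha t}$ with $\kappa(0^+)=0$ can hold, and the constant in \eqref{est2} is optimal up to the factor $M/(\Omega\hat M)$.
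\end{remark}

\section{Extension to Input Quantization}\label{s:input}
Now let the state be measured exactly and the input be quantized. Let $\bar q:\R\to\R$ be locally Lipschitz, with $|\bar q(y)-y|\le\Delta$ for $|y|\le M$ and $\bar q(y)=0$ for $|y|\le\hat M$. The law of \cite{KB} is
\begin{equation}\label{law2}
U(t)=\begin{cases}0,&0\le t<t_0,\\ \mu(t)\,\bar q\big(KX(t)/\mu(t)\big),&t\ge t_0,\end{cases}
\end{equation}
where $t_0$ is now the first time at which $\|X(t)\|\le M\oM\mu(t)/M_3$. The zoom obeys \eqref{zoomout} and \eqref{zoomin} as before.

\begin{theorem}\label{t:input}
Let the plant \eqref{plant1}, \eqref{plant2} be controlled by \eqref{law2}, with $\bar q$ and $\mu$ as just described and parameters satisfying \eqref{params}. Assume
\[
\frac\Delta M<\frac{M_2}{M_3(1+\lambda_1)(1+M_0)^2}.
\]
Then the conclusions of Theorem~\ref{t:state} hold with $r=\mu_0M\oM/M_3$, and with the right-hand sides of \eqref{est1} and \eqref{est2} divided by $M_3$.
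\end{theorem}
\begin{proof}
The hypothesis says that $\Omega<1$. Put $\tilde\mu=\mu/M_3$. Since $|KX|\le M_3\|X\|$, for $t\ge t_0$ one has
\begin{align*}
\|X\|\le M\tilde\mu\ &\Longrightarrow\ |d|\le\Delta\mu=M_3\Delta\tilde\mu,\\
\|X\|\le\hat M\tilde\mu\ &\Longrightarrow\ U=0 .
\end{align*}
These are the two properties of the quantizer used in the closed-loop estimates of Section~\ref{s:state}, with $\tilde\mu$ in place of $\mu$. Well-posedness and continuity of $d$ follow as before, with $\bar q$ now standing outside the Volterra integral.

The switching rule gives directly $\|X(t)\|>M\oM\tilde\mu(t)$ for $t<t_0$ and $\|X(t_0)\|\le M\oM\tilde\mu(t_0)$. So Lemma~\ref{l:out} holds with $\tilde\mu$, $\mu_0/M_3$ and $M\oM$ in place of $\mu$, $\mu_0$ and $M\oM-2\Delta$. Lemma~\ref{l:in} and the proof of Theorem~\ref{t:state} apply with the same substitutions. In the stability argument, take $\theta$ large enough that $t_0=0$.
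\end{proof}

The constant printed in \cite{KB} for this case dominates $\Gamma/M_3$ once its leading factor $\sigma_1$ is read as $\oM_1$, as in $\Gamma_0$. The correction for small initial states is needed here too.

\section{Conclusions and Future Work}\label{s:conclusion}
For Lipschitz quantizers with a dead zone and a sufficiently small ratio of error to range, the stability theorem of \cite{KB}, corrected as in Remarks~\ref{r:M3} and~\ref{r:compare}, follows from an open-loop growth bound and the single estimate \eqref{iss}. The parameter $\lambda_1$ only has to exceed $1/\sqrt3$, whatever the delay. The Lipschitz assumptions served only for well-posedness and for the continuity of $d$. Removing them, so as to admit quantizers with finitely many values, is a natural next step.

\end{document}
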